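# Agnostic Learning from Reported Errors Alone, with Optimal Dependence on the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learner that sees nothing but randomly drawn errors of the classifiers it deploys. Such feedback is known to be very efficient when some hypothesis in a given class is perfect. We solve the agnostic problem, in which the data distribution is arbitrary. For a binary class of VC dimension $d$ whose best error is $\eta$, the error $(1+\gamma)\eta+\varepsilon$ is attained with probability $1-\delta$ from

$$O\Big(\big(d+\ln\tfrac1\delta\big)\big(\gamma^{-2}+\ln^2\tfrac1\varepsilon\,(\ln\ln\tfrac1\varepsilon)^2\big)\Big)$$

reported errors. No unlabelled data and no knowledge of $\eta$ are needed. The term in $\gamma^{-2}$ is optimal up to an absolute constant for every class with $d\ge2$. The result extends to $q$ labels, including the case where reports omit the correct label. The main tool is an abstaining corrector that rejects a region of probability comparable to the current error, outside which the current classifier can hardly be improved.

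## I. Introduction

Once a classifier is in service, its designers often hear about it only when it fails. Users complain about wrong answers, while correct answers pass unrecorded. The resulting data are biased, and they are also ambiguous. A reported error may expose a defect that can be repaired, or it may be noise, in which case a repair would damage correct decisions that nobody has observed.

Learning theory models this feedback by equivalence queries [3] answered with random counterexamples [4], [5]. Głuch and Urbanke [6] proved that $O(d\,\mathrm{polylog}(1/\varepsilon))$ counterexamples from an unknown distribution suffice to reach error $\varepsilon$. Braverman et al. [7] obtained tight bounds for proper learning of finite classes in terms of the Littlestone dimension. They also studied counterexamples that omit the correct label, and asked how queries trade off against unlabelled data. All these results assume that the class contains a perfect hypothesis.

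Noise has been handled with other kinds of access to the data. Balcan and Hanneke [8] let the learner hold a large unlabelled pool and request examples from subsets of its choice. They showed that $d\eta^2/\varepsilon^2$ requests are necessary for excess error $\varepsilon\ll\eta$, and sufficient up to logarithmic factors. Hanneke [9] attained this leading term with label queries. His bound also needs unlabelled data, and has a further term that is of order at least $1/\varepsilon$ for classes such as halfspaces. Finite classes can be approached through small-loss bandit algorithms [10], but the usual reduction of an infinite class to a finite one again uses an unlabelled sample. These works leave open how many errors are needed when the data are noisy and errors are all there is.

We answer this question using the correctors of Tyukin et al. [1], which develop earlier work in [2]. Such a corrector leaves a classifier intact, maps each input to a scalar score, and rejects the decision when the score crosses a threshold. Rejected inputs can be passed to another model. Since the score is scalar, the threshold is cheap to calibrate however complicated the score is. In the theory of [1] the score is given. We construct one, from errors alone, with two properties:

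1. the probability of rejection is at most a constant multiple of the classifier's error, up to a negligible term;
2. for every hypothesis in the class, there is a threshold at which that hypothesis has almost no advantage on the accepted inputs.

The first property lets the learner observe the rejected region without bias by guessing there, because a guess is wrong with a probability that does not depend on the true label. The second says that nothing else needs to be observed.

Section II fixes notation and Section III states the problem. Section IV gives the algorithm, its analysis and the lower bound. Section V works through an example, and Section VI concludes.

## II. Notation

The input space is $\mathcal U$ and the label set is $\mathcal L=\{1,\dots,q\}$, with $q\ge2$. The indicator of a set $S$ is $\mathbf 1_S$. For a measure $M$ and a function $g$, we write $M(g)=\int g\,dM$, and $gM$ is the measure with density $g$ with respect to $M$. The letter $C$ denotes a sufficiently large absolute constant, and $O(\cdot)$ hides only absolute constants. We assume the usual measurability conditions of VC theory, which hold automatically when $\mathcal U$ is countable.

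For a class $\mathcal H$ of maps $\mathcal U\to\mathcal L$, let $d\ge1$ be the VC dimension of the family of graphs $\{(u,h(u)):u\in\mathcal U\}$, $h\in\mathcal H$. This is the graph dimension of $\mathcal H$, and for $q=2$ it is the ordinary VC dimension. By Sauer's lemma, a family of VC dimension at most $d$ has at most $(ek/d)^d$ traces on $k\ge d$ points.

## III. Problem Formulation

Let $P$ be an unknown distribution on $\mathcal U\times\mathcal L$, and let $(u,y)\sim P$. A classifier $G$ produces a label $\hat y$ from $u$, possibly using fresh random bits. Put

$$\operatorname{err}(G)=\Pr(\hat y\ne y),\qquad \eta=\inf_{h\in\mathcal H}\operatorname{err}(h).$$

At each step the learner deploys a classifier $G$ of its choice. A fresh triple $(u,\hat y,y)$ is drawn conditionally on $\hat y\neq y$, and the learner receives a *report*. We consider two kinds:

- a *labelled report* is the whole triple $(u,\hat y,y)$;
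- a *flag* is the pair $(u,\hat y)$.

For $q=2$ the two are equivalent. If $\operatorname{err}(G)=0$, the learner is told so. It receives no other information about $P$, not even the rate at which errors occur.

**Problem 1 (Agnostic learning from errors).** *Given $\mathcal H$, $\gamma\in(0,1]$ and $\varepsilon,\delta\in(0,1/2]$, use as few reports as possible to find a map $\hat F:\mathcal U\to\mathcal L$ such that, for every $P$, with probability at least $1-\delta$,*

$$\operatorname{err}(\hat F)\le(1+\gamma)\eta+\varepsilon .$$

As in [6], the deployed classifiers and the output need not belong to $\mathcal H$. Unlike in [6], the deployed classifiers may be randomised. Section IV-B shows that this is necessary in the presence of noise.

## IV. Main Results

Algorithm 1 improves an arbitrary classifier, using Algorithm 2 as a subroutine. Theorem 1 shows that repeating it solves Problem 1, and Theorem 2 gives the lower bound.

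Several ingredients besides the correctors of [1] are borrowed. Algorithm 2 is a specialist algorithm [12] with the multiplicative update of [13], converted to a batch method as in multi-group learning [14]. The logistic weights in Algorithm 1 come from boosting by filtering [15], and boosting was applied to noise-free counterexamples in [5], [6]. Isolating a small difficult region and fitting it separately is also central to [9], [11], where ordinary samples from the input distribution are available. Our contribution is to find such a region from errors alone. The lower bound uses the standard construction with a few rare noisy points, as in [8].

### A. Theory

For $F:\mathcal U\to\mathcal L$ and $w:\mathcal U\to[0,1]$, let $F[w]$ be the classifier that outputs a uniformly random label with probability $w(u)$, and $F(u)$ otherwise. We have $\operatorname{err}(F[w])\ge\operatorname{err}(F)/2$. If some $F[w]$ is declared error-free, we therefore stop and return $F$. We ignore this case below.

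Let

$$S_h=\{u:h(u)\ne F(u)\},\qquad \mathcal C_F=\{S_h:h\in\mathcal H\}.$$

The family $\mathcal C_F$ has VC dimension at most $d$. Finally, put $b=\ln(e/\varepsilon)$ and

$$\Lambda(\delta)=\begin{cases}d+\ln(1/\delta)&\text{for labelled reports,}\\ q\,\big(d\ln q+\ln(1/\delta)\big)&\text{for flags.}\end{cases}$$

---

**Algorithm 1: One correction pass**

*Input:* a map $F:\mathcal U\to\mathcal L$ and parameters $\gamma,\varepsilon,\delta$.

1. Set $\tau=2^{-19}\gamma$, $T=\lceil10\ln(1/\varepsilon)\rceil$ and $o_1\equiv\varepsilon$.
2. For $t=1,\dots,T$:
   - Deploy $F[w_t]$, where $w_t=o_t/(2(1+o_t))$.
   - Mark each report with $z=1$ if $\hat y=F(u)$, and with $z=0$ otherwise.
   - Run Algorithm 2 on the pairs $(u,z)$, with inputs $\mathcal C_F,\tau,\delta/(2T)$, to obtain $\pi_t:\mathcal U\to[0,1]$.
   - Set $o_{t+1}=o_t\,(7/8+\pi_t)$.
3. Define the score $s=\frac1T\sum_t\pi_t$ and the region $R=\{s>1/2\}$. For $\theta\in[1/2,1]$ and $h\in\mathcal H$, define
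$$F_{\theta,h}(u)=\begin{cases}F(u)&\text{if }s(u)\le\theta,\\ h(u)&\text{otherwise.}\end{cases}$$
4. Collect $m=\lceil C\Lambda(\delta)/\tau^2\rceil$ reports on $F[\mathbf 1_R]$.

*Output:* a map $f=F_{\theta,h}$ that minimises the number of these reports in the event

$$E_f=\begin{cases}\{u\in R,\ f(u)\ne y\}&\text{for labelled reports,}\\ \{u\in R,\ f(u)=\hat y\}&\text{for flags.}\end{cases}$$

---

**Algorithm 2: Scoring**

*Input:* a family $\mathcal C$ of VC dimension at most $d$, parameters $\tau,\delta$, and a source of pairs $(u,z)\in\mathcal U\times\{0,1\}$.

1. Draw $n=\lceil C(d\ln(2/\tau)+\ln(1/\delta))/\tau\rceil$ pairs. Choose $\mathcal C_0\subseteq\mathcal C$ containing one set for each trace of $\mathcal C$ on their inputs. Let $N=|\mathcal C_0|$.
2. Set $v_0=1$, and $v_S=1/N$ for $S\in\mathcal C_0$.
3. For $i=1,\dots,n$:
   - Define $\pi^{(i)}(u)=V(u)/(V(u)+v_0)$, where $V(u)=\sum_{S\in\mathcal C_0:\,u\in S}v_S$.
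   - Draw a fresh pair $(u_i,z_i)$ and put $\rho_i=\pi^{(i)}(u_i)$.
   - Let $r_i=1/2$ if $z_i=1$, and $r_i=-1/128$ otherwise.
   - Multiply $v_0$ by $1-r_i\rho_i$. For each $S\ni u_i$, multiply $v_S$ by $1+r_i(1-\rho_i)$.

*Output:* $\pi=\frac1n\sum_i\pi^{(i)}$.

---

**Theorem 1.** *Let $P$ be any distribution, and let $\gamma\in(0,1]$ and $\varepsilon,\delta\in(0,1/2]$.*

*(i) For every $F$, with probability at least $1-\delta$, the output $F'$ of Algorithm 1 satisfies*

$$\operatorname{err}(F')\le\eta+\gamma\,(\operatorname{err}(F)+\varepsilon).$$

*(ii) Problem 1 is solved by $\lceil\log_2(1/\varepsilon)\rceil+1$ passes of Algorithm 1, which together use*

$$O\Big(\Lambda(\delta)\big(\gamma^{-2}+b^2\ln^2(2b)\big)\Big)$$

*reports.*

*Proof of Theorem 1.* We use two standard facts.

The first is the relative approximation theorem [16], [17]. Let $\mathcal E$ be a family of events of VC dimension at most $k$, and let $p,\lambda\in(0,1]$ and $\delta\in(0,1/2]$. Let $\hat\nu$ be the empirical measure of at least $C(k\ln(2/p)+\ln(1/\delta))/(p\lambda^2)$ independent draws from $\nu$. Then, with probability at least $1-\delta$,

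$$|\hat\nu(E)-\nu(E)|\le\lambda\max\{p,\nu(E)\}\quad\text{for all }E\in\mathcal E.\tag{1}$$

For the second, let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted to a filtration, and let $\bar\xi_i$ be the conditional mean of $\xi_i$ given the past. For $x>0$, each of the inequalities

$$\sum_i\bar\xi_i\le2\sum_i\xi_i+2x,\qquad \sum_i\xi_i\le2\sum_i\bar\xi_i+x\tag{2}$$

fails with probability at most $e^{-x}$. Indeed, $e^{-\xi}\le1-\xi/2$ and $e^{\xi}\le1+2\xi$ on $[0,1]$. Hence $\exp\sum_i(\bar\xi_i/2-\xi_i)$ and $\exp\sum_i(\xi_i-2\bar\xi_i)$ have mean at most one, and Markov's inequality applies.

We begin with the guarantee for Algorithm 2.

**Lemma 1.** *Suppose the pairs supplied to Algorithm 2 are independent with law $\nu$, and put $\nu_j(\cdot)=\nu(u\in\cdot\,,\,z=j)$. With probability at least $1-\delta$,*

$$\nu_1\big((1-\pi)\mathbf 1_S\big)\le\tfrac14\,\nu_0\big((1-\pi)\mathbf 1_S\big)+\tau\quad\text{for all }S\in\mathcal C,\tag{3}$$

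$$\nu_0(\pi)\le1024\,\nu_1(\pi)+\tau.\tag{4}$$

*Proof of Lemma 1.* By Sauer's lemma, the symmetric differences of members of $\mathcal C$ form a family of VC dimension $O(d)$. Apply (1) to it with $p=\tau$ and $\lambda=1/2$. With probability at least $1-\delta/2$, every $S\in\mathcal C$ differs from its representative in $\mathcal C_0$ on a set of probability at most $\tau/2$. Condition on a first sample with this property.

All weights remain positive. Step $i$ changes their sum by

$$r_i\big(V(u_i)(1-\rho_i)-v_0\rho_i\big)=0.$$

The sum is therefore always $2$, and no weight exceeds $2$. Take logarithms of the final weights, and use $\ln(1+a)\ge a/2$ and $\ln(1-a)\ge-2a$ for $a\in[0,1/2]$. For each $S\in\mathcal C_0$, the bound $v_S\le2$ gives

$$\sum_i z_i(1-\rho_i)\mathbf 1_S(u_i)\le\frac1{16}\sum_i(1-z_i)(1-\rho_i)\mathbf 1_S(u_i)+4\ln(2N).$$

The bound $v_0\le2$ gives

$$\sum_i(1-z_i)\rho_i\le256\sum_i z_i\rho_i+256\ln2 .$$

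Set $x=\ln(4(N+1)/\delta)$. Apply the first inequality in (2) to each sum on the left, and the second to each sum on the right. These $2N+2$ inequalities hold together with probability at least $1-\delta/2$.

The function $\pi^{(i)}$ is fixed before $(u_i,z_i)$ is drawn. Thus the conditional means of $z_i(1-\rho_i)\mathbf 1_S(u_i)$ add up to $n\,\nu_1((1-\pi)\mathbf 1_S)$, and similarly for the other sums. We obtain

$$\nu_1\big((1-\pi)\mathbf 1_S\big)\le\tfrac14\nu_0\big((1-\pi)\mathbf 1_S\big)+\frac{11x}{n}\quad(S\in\mathcal C_0),$$

$$\nu_0(\pi)\le1024\,\nu_1(\pi)+\frac{1026x}{n}.$$

Since $x\le d\ln(en/d)+\ln(8/\delta)$, the choice of $n$ ensures $1026x/n\le\tau/2$. Passing from a representative to an arbitrary $S\in\mathcal C$ adds at most $\tau/2$. $\square$

The next lemma establishes the two properties of the score announced in the Introduction. Let $D$ be the marginal law of $u$, and put

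$$A(\cdot)=P\big(u\in\cdot\,,\ F(u)\ne y\big),\qquad \mu=\operatorname{err}(F),\qquad K=41000\,(\mu+\varepsilon).$$

**Lemma 2.** *With probability at least $1-\delta/2$, the score built by Algorithm 1 satisfies both of the following:*

*(a) $\mu+D(R)\le K$;*

*(b) for every $h\in\mathcal H$ there is $\theta\in[1/2,1]$ with $\operatorname{err}(F_{\theta,h})\le\operatorname{err}(h)+8\tau K$.*

*Proof of Lemma 2.* Given the earlier rounds, the marked reports of round $t$ are independent and identically distributed. Their law has parts $\nu_1=A_t/Z_t$ and $\nu_0=B_t/Z_t$, where

$$A_t=\Big(1-w_t+\frac{w_t}q\Big)A,\qquad B_t=\frac{w_t}{q}\big((q-1)D-A\big),\qquad Z_t=A_t(1)+B_t(1).$$

The formula for $B_t$ holds because, given $u$, the expected number of wrong labels other than $F(u)$ is $q-1-P(y\ne F(u)\mid u)$. As $w_t\le1/2$ and $A\le D$,

$$\tfrac12A\le A_t\le A,\qquad \tfrac12w_t(D-A)\le B_t\le w_tD\le\tfrac12D,\qquad Z_t\le\mu+D(w_t).\tag{5}$$

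By a union bound, Lemma 1 holds in all $T$ rounds with probability at least $1-\delta/2$. Work on this event. Multiplying (3) and (4) by $Z_t$ and using (5), we get, for all $t$ and $h$,

$$A\big((1-\pi_t)\mathbf 1_{S_h}\big)\le\tfrac14D\big((1-\pi_t)\mathbf 1_{S_h}\big)+2\tau\big(\mu+D(w_t)\big),\tag{6}$$

$$D(w_t\pi_t)\le2B_t(\pi_t)+\mu\le2049\,\mu+2\tau\big(\mu+D(w_t)\big).\tag{7}$$

To prove (a), fix an input $u$. The update of $o_t$ gives

$$1+o_{t+1}=(1+o_t)\big(1+2w_t(\pi_t-\tfrac18)\big).$$

Taking logarithms and summing,

$$\ln(1+o_{T+1})\le\varepsilon+2\sum_tw_t\pi_t-\frac14\sum_tw_t.\tag{8}$$

The left side is nonnegative everywhere. By concavity, $\ln(7/8+a)\ge\ln(7/8)+a\ln(15/7)$ for $a\in[0,1]$. Hence, on $R$,

$$\ln(1+o_{T+1})\ge\ln\varepsilon+\frac T2\ln\frac{105}{64}\ge\ln\varepsilon+\frac T5\ge\frac T{10}.$$

Put $W=\frac1T\sum_tD(w_t)$. Integrate (8) against $D$, divide by $T$ and apply (7):

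$$\frac{D(R)}{10}+\frac W4\le\varepsilon+4098\,\mu+4\tau(\mu+W).$$

Since $\tau\le1/32$, it follows that $D(R)/10+W/8\le4099\mu+\varepsilon$. This proves (a), and also

$$\mu+W\le K.\tag{9}$$

To prove (b), fix $h$ and write $S=S_h$. Averaging (6) over $t$ and using (9),

$$4A\big((1-s)\mathbf 1_S\big)-D\big((1-s)\mathbf 1_S\big)\le8\tau K.\tag{10}$$

Let $\theta$ be uniform on $[1/2,1]$. The probability that $s(u)\le\theta$ is $g(u)=\min\{1,2(1-s(u))\}$, so

$$1-s\le g\le2(1-s).$$

Outside $S$ the maps $F$ and $h$ agree. Inside $S$, the map $h$ is wrong whenever $F$ is right. Consequently,

$$\mathbf 1_{F(u)\ne y}-\mathbf 1_{h(u)\ne y}\le\mathbf 1_S(u)\big(2\cdot\mathbf 1_{F(u)\ne y}-1\big).$$

Multiply by $g(u)$ and integrate against $P$:

$$\begin{aligned}\mathbb E_\theta\operatorname{err}(F_{\theta,h})-\operatorname{err}(h)&\le2A(g\mathbf 1_S)-D(g\mathbf 1_S)\\&\le4A\big((1-s)\mathbf 1_S\big)-D\big((1-s)\mathbf 1_S\big).\end{aligned}$$

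By (10), this is at most $8\tau K$. Some $\theta$ does at least as well as the average. $\square$

*Proof of Theorem 1 continued.* Condition on a score for which Lemma 2 holds. Let $\nu$ be the law of a report on $F[\mathbf 1_R]$, and put

$$Z=\operatorname{err}(F[\mathbf 1_R])=(1-1/q)D(R)+A(\mathcal U\setminus R)\le K.$$

Write $\operatorname{err}_R(f)=P(u\in R,\ f(u)\ne y)$. Every candidate $f=F_{\theta,h}$ equals $F$ outside $R$, so $\operatorname{err}(f)-\operatorname{err}_R(f)$ is the same for all candidates.

The score is now fixed. On $k\ge d$ reports, the threshold has at most $k+1$ distinct effects, so the events $E_f$ have at most $(k+1)(ek/d)^d$ traces. Their VC dimension is therefore $O(d)$.

For labelled reports,

$$\nu(E_f)=\frac{(1-1/q)\operatorname{err}_R(f)}{Z}.$$

By (1) with $p=1$ and $\lambda=\tau$, all these probabilities are estimated to within $\tau$, with probability at least $1-\delta/2$.

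For flags,

$$\nu(E_f)=\frac{\operatorname{err}_R(f)}{qZ}\le\frac1{q-1}\le\frac2q .$$

By (1) with $p=2/q$ and $\lambda=\tau$, all these probabilities are estimated to within $2\tau/q$, with the same confidence.

In either case the empirical minimiser $F'$ has error at most $4\tau Z$ above that of any candidate. Lemma 2(b) now gives

$$\operatorname{err}(F')\le\eta+12\tau K\le\eta+\gamma(\mu+\varepsilon),$$

because $12\cdot41000<2^{19}$. This proves (i).

For (ii), start from any classifier. Run $J=\lceil\log_2(1/\varepsilon)\rceil$ passes with parameters $(1/2,\varepsilon,\delta/(2J))$, each applied to the output of the previous one. With probability at least $1-\delta/2$, the successive errors satisfy $\mu_{j+1}\le\eta+(\mu_j+\varepsilon)/2$, and so

$$\mu_J\le2\eta+\varepsilon+2^{-J}\le2\eta+2\varepsilon .$$

Run one more pass with parameters $(\gamma/3,\varepsilon,\delta/2)$. With overall probability at least $1-\delta$, its output has error at most

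$$\eta+\frac\gamma3(2\eta+3\varepsilon)\le(1+\gamma)\eta+\varepsilon .$$

It remains to count reports. A pass with parameters $(\gamma,\varepsilon,\delta)$ uses

$$2nT+m=O\Big(\Lambda(\delta)\Big(\frac1{\gamma^2}+\frac b\gamma\ln\frac{2b}\gamma\Big)\Big).$$

Since $J=O(b)$ and $\Lambda(\delta/(2J))=O(\Lambda(\delta)\ln(2b))$, the first $J$ passes use $O(\Lambda(\delta)\,b^2\ln^2(2b))$ reports. For the last pass, observe that

$$\frac b\gamma\ln\frac{2b}\gamma=O\big(\gamma^{-2}+b^2\ln^2(2b)\big).$$

If $1/\gamma\le b^2$, this follows from $\ln(2b/\gamma)\le3\ln(2b)$ and the inequality of arithmetic and geometric means. Otherwise $b<\gamma^{-1/2}$, and the left side is $O(\gamma^{-2})$. $\square$

**Theorem 2.** *Suppose there are distinct inputs $u_0,\dots,u_k$, with $k\ge1$, and a label $\ell_0$ such that the hypotheses with $h(u_0)=\ell_0$ realise all $q^k$ labellings of $u_1,\dots,u_k$. Let $\eta_0\in(0,1/4]$, $\gamma\in(0,1/16]$ and $\delta\in(0,1/8]$. Suppose a learner uses at most $Q$ flags and, for every $P$ with $\eta=\eta_0$, attains error at most $(1+\gamma)\eta_0$ with probability at least $1-\delta$. Then*

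$$Q\ge\frac{(q-1)\big(k+\ln(1/\delta)\big)}{2048\,\gamma^2}.$$

*This holds even if the learner knows the marginal law of $u$.*

*Proof of Theorem 2.* Put $\beta=8\gamma\le1/2$ and

$$a=\frac{\eta_0}{(1-\beta)(1-1/q)}\in[\eta_0,1].$$

For $\sigma\in\mathcal L^k$, define $P_\sigma$ as follows. The input $u_0$ has probability $1-a$ and label $\ell_0$. Each other input $u_i$ has probability $a/k$, and

$$P_\sigma(y=\ell\mid u_i)=\frac{1-\beta}q+\beta\,\mathbf 1_{\ell=\sigma_i}.$$

The marginal does not depend on $\sigma$. The Bayes error is $\eta_0$ and is attained in $\mathcal H$. Each index $i$ with $\hat F(u_i)\ne\sigma_i$ adds $a\beta/k$ to the error.

Fix $i$, and let $P_\sigma^i$ be $P_\sigma$ with the label at $u_i$ made uniform. This distribution does not depend on $\sigma_i$. Fix a deployed classifier, and let $\nu^i$ and $\nu$ be the laws of a flag under $P^i_\sigma$ and $P_\sigma$. Then $\nu$ is proportional to $(1+\xi)\nu^i$, where

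$$\xi(u_i,\sigma_i)=-\beta,\qquad \xi(u_i,\ell)=\frac{\beta}{q-1}\quad(\ell\ne\sigma_i),$$

and $\xi=0$ at the other inputs. As $|\xi|\le1/2$,

$$\mathrm{KL}(\nu^i\|\nu)=\ln\big(1+\nu^i(\xi)\big)-\nu^i\big(\ln(1+\xi)\big)\le\nu^i\big(\xi-\ln(1+\xi)\big)\le\nu^i(\xi^2).$$

For each $\ell$, the average of $\xi(u_i,\ell)^2$ over $\sigma_i$ is $\beta^2/(q-1)$. Under $P_\sigma^i$, errors at $u_i$ have probability $(a/k)(1-1/q)$, while all errors together have probability at least $a(1-\beta)(1-1/q)$. A flag therefore falls at $u_i$ with probability at most $2/k$.

By the chain rule, the divergence between the laws of the whole interaction under $P^i_\sigma$ and $P_\sigma$, averaged over uniform $\sigma$, is at most

$$\kappa=\frac{2Q\beta^2}{k(q-1)}.$$

Under $P^i_\sigma$ with uniform $\sigma$, the event $\hat F(u_i)=\sigma_i$ has probability $1/q$. By the inequalities of Pinsker and Jensen, its probability under $P_\sigma$ is at most $1/q+\sqrt{\kappa/2}$.

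Suppose $\kappa\le1/8$. Then the expected fraction of indices with $\hat F(u_i)\ne\sigma_i$ is at least $1/4$, so this fraction exceeds $1/8$ with probability at least $1/7>\delta$. On that event the excess error is greater than $a\beta/8\ge\gamma\eta_0$, contrary to the assumption. Thus $\kappa>1/8$, which gives

$$Q>\frac{k(q-1)}{1024\,\gamma^2}.$$

Now apply the same construction with $k=1$. Averaged over $\sigma$, the event $\hat F(u_1)\ne\sigma_1$ has probability $1-1/q\ge1/2$ under $P^1_\sigma$, and at most $\delta$ under $P_\sigma$. Data processing and convexity of the divergence give

$$\frac{2Q\beta^2}{q-1}\ge\frac12\ln\frac1\delta-\ln2\ge\frac16\ln\frac1\delta .$$

Hence $Q\ge(q-1)\ln(1/\delta)/(768\gamma^2)$. Averaging the two lower bounds completes the proof. $\square$

### B. Discussion

*1) Tightness of the bounds.* Every binary class with $d\ge2$ satisfies the assumption of Theorem 2 with $k=d-1$. Let $16\varepsilon\le\eta_0\le1/4$ and $\delta\le1/8$. Let $Q^*$ be the least number of reports that guarantees error $\eta+\varepsilon$, with probability $1-\delta$, whenever $\eta\le\eta_0$.

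Apply Theorem 1 with relative accuracy $\varepsilon/(2\eta_0)$ and additive accuracy $\varepsilon/2$, and Theorem 2 with $\gamma=\varepsilon/\eta_0$. Together they give

$$Q^*=\Theta\Big(\frac{\eta_0^2}{\varepsilon^2}\Big(d+\ln\frac1\delta\Big)\Big)\qquad\text{whenever }\ \frac{\eta_0}{\varepsilon}\ge b\ln(2b).$$

In this range, unlimited unlabelled data would save at most a constant factor. For smaller $\eta_0$, the upper bound is $O((d+\ln(1/\delta))\,b^2\ln^2(2b))$. We do not claim that this second term is optimal.

With $q$ labels, apply Theorem 2 to the class of all labellings of $d\ge2$ points. In the worst case, withholding the correct label multiplies the leading term by a factor of order between $q$ and $q\ln q$.

*2) The need for random guesses.* Let $q=2$, and let $P$ be concentrated on one input at which $\mathcal H$ allows both labels. Suppose the first label has probability either $\eta$ or $1-\eta$, where $0<\eta<1/2$. A deterministic classifier receives the same report in both cases. A learner that deploys only such classifiers therefore has error $1-\eta$ with probability at least $1/2$ in one of the two cases, however many reports it collects. Our algorithm randomises only while collecting reports, and its output is deterministic.

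*3) Computing the corrector.* The learner deploys $O(b^2)$ different classifiers, whatever the values of $d$, $\gamma$ and $\delta$. It never estimates $\eta$ or the current error. However, Algorithm 2 keeps up to $(en/d)^d$ weights and the last step minimises an empirical error, so we make no claim of computational efficiency. The constants have not been optimised.

## V. Example: Correcting a Linear Classifier under Label Noise

The following analytical example shows what the guessing rounds are for. Let the labels be $\pm1$, and let $\mathcal H$ consist of the open and closed halfspaces in a feature space $\mathbb R^k$, so that $d\le k+1$.

### A. Core classifier and data

Fix $F\in\mathcal H$ and any input distribution, and consider two labellings. In the first, $y=F(u)$, flipped independently with a small probability $\eta_0$. In the second, $y=-F(u)$ always.

The errors of $F$ have exactly the same law in both cases, and $-F$ fits all of them. Switching to $-F$ gives error $1-\eta_0$ in the first case and $0$ in the second. No method based only on the errors of the core classifier can tell which action is right.

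### B. Effect of the corrector

Now deploy $F[w]$ with a constant $w$. In the second case no report has $z=0$. In the first, the odds of $z=0$ against $z=1$ are

$$\frac{w(1-\eta_0)}{(2-w)\eta_0},$$

which become appreciable once $w$ is of order $\eta_0$. The right guessing rate thus depends on an unknown scale, and in general it also varies with the input. Algorithm 1 searches for it by starting near $\varepsilon/2$ and changing the rate multiplicatively.

For any distribution with $\eta\le\eta_0\le1/2$, Theorem 1 with $\varepsilon=\gamma\eta_0$ gives excess error $2\gamma\eta_0$, at constant confidence, from

$$O\Big(k\Big(\gamma^{-2}+\mathrm{polylog}\frac1{\gamma\eta_0}\Big)\Big)$$

reported errors. Learning from ordinary random examples needs order $k/(\gamma^2\eta_0)$ labels in the worst case [18, Ch. 14].

## VI. Conclusion

Every class of finite VC dimension can be learned under arbitrary noise from reported errors alone. For binary labels we determined the number of reports up to an absolute constant, provided that the best error exceeds the desired excess error by slightly more than a logarithmic factor. In the remaining range, polylogarithmically many reports per unit of dimension suffice. The proof uses an abstaining corrector to collect data: it confines almost all possible improvement to a small region, where guessing turns errors into unbiased observations.

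We have not settled the exact order of the polylogarithmic term or the necessity of the factor $\ln q$ for flags. Nor do we know whether the same bound can be attained in polynomial time given an oracle for empirical risk minimisation.
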